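# EXACT RATES FOR BAYES ESTIMATES OF THE MIXING DISTRIBUTION OF A MIXTURE OF POWER SERIES DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The mixing distribution $G$ of a power series mixture can be estimated only at logarithmic rates in the worst case. We ask what happens when $G$ is a draw from the prior. The prior is a Dirichlet process on a bounded interval, whose base measure has a continuous positive density in the interior. Suppose the ratio of successive coefficients of the series has a finite positive limit, as for negative binomial and logarithmic series mixtures. Then at an interior point $a$, the Bayes estimator of $G(a)$ has error $n^{-r(a)+o(1)}$ in probability, where $r(a)>0$ is determined by a linear integral equation. For Poisson mixtures the error is $\exp\{-(r(a)+o(1))\log n/\log\log n\}$. In both cases no estimator has a larger exponent. The results cover the uniform version of Rolph's prior on moment sequences, for which we compute the Poisson exponent in closed form.

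*Key words and phrases.* Bayes estimator, canonical moments, Dirichlet process, Green potential, mixture of power series distributions, rate of convergence.

## 1 Introduction

Given a probability distribution $G$ on $[0,1]$, let $X_1,\dots,X_n$ be independent copies of a variable $X$ with

$$P(X=j\mid G)=\int_0^1x^j\phi(x)\psi(j)\,dG(x),\qquad j=0,1,2,\dots. \tag{1}$$

Here $\psi>0$ is known, $Z(x)=\sum_j\psi(j)x^j$ and $\phi=1/Z$. This is the model of Loh (1992), with the parameter interval rescaled. We treat two cases.

**(F)** $\psi(j)/\psi(j+1)\to R$, where $1\le R<\infty$.

**(P)** $\psi(j)=\alpha^j/j!$ for some $\alpha>0$. Here we put $R=\infty$.

EXAMPLE 1. Case (P) is the Poisson mixture with mean $\alpha x\in[0,\alpha]$.

EXAMPLE 2. Negative binomial mixtures, including geometric mixtures, satisfy (F) with $R=1$.

EXAMPLE 3. Logarithmic series mixtures have $\psi(j)=1/(j+1)$, and also satisfy (F) with $R=1$.

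Loh showed that no polynomial rate is possible for the mixing density over Lipschitz classes. He also noted that no rates were known for the Bayes estimators of Rolph (1968) and Meeden (1972). The simplest of Rolph's priors draws each moment of $G$ uniformly from the range that the earlier moments allow. It is natural to ask whether logarithmic rates persist for a typical $G$ from such a prior and, if not, what replaces them.

Section 4 shows that this prior is a Dirichlet process, so we work with that class. Let $\nu$ be a finite measure on $(0,1)$ with a continuous, strictly positive density $\nu'$, and write $\nu(f)=\int f\,d\nu$. Let $G$ be a Dirichlet process with base measure $\nu$. From now on $P$ and $E$ refer to the joint law of $G$ and the sample. Define

$$Kf(x)=2\int_0^1\log\frac{1-xy/R}{|x-y|}\,f(y)\,d\nu(y).$$

The kernel is nonnegative on $(0,1)^2$.

**Lemma 1** *The equation*

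$$h+Kh=1\quad\text{on }(0,1) \tag{2}$$

*has exactly one nonnegative solution. It is continuous and $0<h\le1$. If $\nu'$ is bounded, then $h$ extends continuously to $[0,1]$ and $h_*:=\inf h>0$.*

The proof is in the Appendix. Put

$$L=\frac{\log n}{2\{1+\nu(h)\log R\}}\ \text{ in case (F)},\qquad L=\frac{\log n}{2\nu(h)\log\log n}\ \text{ in case (P)}. \tag{3}$$

Let $\hat G_n$ be the posterior mean of $G$. Theorems 1 and 3 together show that, for every $a\in(0,1)$,

$$-L^{-1}\log|\hat G_n(a)-G(a)|\to h(a)\quad\text{in probability},$$

and that no estimator does better. The exponents in the abstract are therefore

$$r(a)=\frac{h(a)}{2\{1+\nu(h)\log R\}}\ \text{ in case (F)},\qquad r(a)=\frac{h(a)}{2\nu(h)}\ \text{ in case (P)}.$$

In Examples 2 and 3 the error is simply $n^{-h(a)/2+o(1)}$. When $\nu'$ is bounded, Theorems 2 and 4 show that the optimal Wasserstein error is $e^{-(h_*+o(1))L}$.

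Informally, an atom of $G$ at $x$ can be resolved when its weight exceeds $e^{-Lh(x)}$. Each resolved atom has an unknown weight and location, and allowing for these makes the other atoms harder to see. The term $Kh$ in (2) is this cost.

Logarithmic minimax rates for (1) over smoothness classes were established by Zhang (1995), Loh and Zhang (1996), Hengartner (1997) and Roueff and Rydén (2005). Polynomial rates are known for finite mixtures; see Heinrich and Kahn (2018).

For Dirichlet process mixtures with supersmooth kernels, Nguyen (2013) obtained logarithmic Wasserstein contraction rates. Nguyen (2016) exploited the sparsity of Dirichlet draws for a different purpose, the estimation of the base measure. The preprint [24] obtains near-polynomial rates for local recovery in infinite Gaussian mixtures, including under a Dirichlet process posterior. We know of no earlier polynomial rate for (1) under these priors, and of no matching lower bound under the prior.

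Section 2 proves the local and global upper bounds, and Section 3 the lower bounds. Section 4 treats Rolph's prior. Three technical lemmas are proved in the Appendix.

## 2 Upper bounds

Write $\mu_i(G)=\int x^i\,dG$. The statistic $U_i=1\{X\ge i\}\psi(X-i)/\psi(X)$ has mean $x^i$ when the parameter is $x$. Its sample mean $\hat\mu_i$ is thus unbiased for $\mu_i(G)$, as in Tucker (1963). Let $v_i^2=\sup_{x<1}E_xU_i^2$.

In case (F), $0\le U_i\le C_\delta(R+\delta)^i$ for every $\delta>0$, and $E_xU_i\le1$. In case (P), $E_xU_i^2=\alpha^{-2i}\sum_k\binom ik^2k!(\alpha x)^{2i-k}$. Hence

$$v_i^2\le C_\delta(R+\delta)^i\ \text{ in case (F)},\qquad v_i^2\le(1+i/\alpha)^i\ \text{ in case (P)}. \tag{4}$$

Call an estimator $G_n$, taking values in the distributions on $[0,1]$, *regular* if

$$E|\mu_i(G_n)-\mu_i(G)|\le C(1+i)^2v_in^{-1/2}\quad\text{for all }i,n.$$

Three estimators are regular.

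- A draw $\tilde G_n$ from the posterior is regular, because it has the same joint law with the sample as $G$.
- The posterior mean $\hat G_n$ is then regular by Jensen's inequality.
- Any $G'$ minimizing $\sum_i(1+i)^{-2}v_i^{-1}|\mu_i(G')-\hat\mu_i|$ to within $n^{-1/2}$ is regular by the triangle inequality. This estimator does not use $\nu$.

For a radius $\rho$ and points $y_1,\dots,y_m\in[0,1]$, put

$$b(z,y)=\frac{z-y}{1-zy/\rho^2},\qquad B(z)=\prod_{i=1}^mb(z,y_i),\qquad k_\rho=-\log|b|.$$

We have $|b|=\rho$ on $|z|=\rho$. For $x,y\in[0,\min(1,\rho))$ we have $0\le k_\rho(x,y)\le\log(1/|x-y|)$. Let $K_\rho$ be the operator with kernel $2k_\rho$, so that $K=K_{\sqrt R}$.

The next lemma is a version of the Chebyshev–Markov–Stieltjes inequality for inexact moments.

**Lemma 2** *Let $\rho\ge\rho_0>1$, and let $G,G'$ be positive measures on $[0,1]$ of mass at most one. Let $a\in[0,1]$ satisfy $B(a)\ne0$, and put*

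$$D=\sum_{i\ge0}\rho^{-i}|\mu_i(G)-\mu_i(G')|,\qquad \lambda=\frac{\int B^2dG+\rho^{2m}D}{B(a)^2}.$$

*Then, with $C$ depending only on $\rho_0$,*

$$|G(a)-G'(a)|\le C\lambda\Big\{\rho+\log\frac{n(m+1)}{|B(a)|}\Big\}+\frac2n.$$

The proof is in the Appendix.

We use the gamma representation of Ferguson (1973). It reads $G=W^{-1}\sum w\delta_x$, where the atoms $(x,w)$ form a Poisson process of intensity $d\nu(x)\,w^{-1}e^{-w}dw$. The total weight $W=\sum w$ has a gamma distribution.

Throughout, $\theta\in(0,1/10)$ is a small parameter. We write $A\lesssim A'$ if $A\le e^{C\theta L}A'$ for all large $n$, where $C$ depends only on $R$ and $\nu$. This notation absorbs powers of $\log n$ and constants depending on $\theta$. We also record that, by (3),

$$R^{L\nu(h)}=\sqrt n\,e^{-L}\ \text{ in case (F)},\qquad(\log n)^{L\nu(h)}=\sqrt n\ \text{ in case (P)}. \tag{5}$$

**Lemma 3** *Let $J$ be a compact subinterval of $(0,1)$; if $\nu'$ is bounded, $J=[0,1]$ is also allowed. Let the $y_i$ form a Poisson process of intensity $L'f_n\,d\nu$, where $L'\to\infty$ and $f_n\to s$ boundedly and almost everywhere. Suppose either that $\rho>1$, or that $J$ and the supports of the $f_n$ lie in $(0,\rho)$. Suppose also that $|K_\rho s-Ks|\le\theta$ on $J$. Then there is $t\in(0,1/4]$ such that, for large $n$ and all $x\in J$,*

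$$E|B(x)|^{\pm2t}\le\exp\{tL'(2\theta\mp Ks(x))\}.$$

PROOF. The logarithm of the left side is $L'\int(e^{\mp2tk_\rho(x,y)}-1)f_n(y)\,d\nu(y)$. We have $|e^u-1-u|\le u^2e^{|u|}$, and $\int k_\rho^2e^{k_\rho/2}f_n\,d\nu$ is bounded uniformly over $x\in J$. By the Cauchy–Schwarz inequality, $K_\rho f_n-K_\rho s\to0$ uniformly on $J$. So the logarithm is $L'\{\mp tK_\rho s(x)+O(t^2)+o(1)\}$. Take $t$ small. □

**Theorem 1** *Assume (F) or (P), and let $G_n$ be regular. For each $a\in(0,1)$ and $\varepsilon>0$ there is $c>0$ such that*

$$P\{|G_n(a)-G(a)|>e^{-(h(a)-\varepsilon)L}\}=O(e^{-cL}).$$

PROOF. Choose $J=[\eta,1-\eta]\ni a$ with $\eta$ so small that $s=h+1_{J^c}$ satisfies

$$\nu(s)\le(1+\theta)\nu(h),\qquad Ks(a)\le1-h(a)+\theta.$$

Then $s+Ks\ge1$ on $J$, and $s\ge1$ off $J$.

In case (F), fix $\rho$ with $R<\rho^2\le Re^\theta$, so close to $\sqrt R$ that $|K_\rho s-Ks|\le\theta$ on $J$. In case (P), take $\rho=(\log n)^{1/2}\log\log n$; the same inequality then holds for large $n$.

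Let $D$ be as in Lemma 2 with $G'=G_n$. Regularity and (4) give $ED=O(n^{-1/2})$. In case (P), use (4) for $i\le\log n$ and bound the remaining moment differences by one.

Let $L'=(1-3\theta)L$. Call an atom *heavy* if $w\ge e^{-L's(x)}$, and form $B$ from the locations of the heavy atoms. These locations are Poisson with intensity $\{L's+O(1)\}d\nu$, and they are independent of the other atoms. Each bound below fails with probability $O(e^{-cL})$.

First, $m\le(1-\theta)L\nu(h)$ by the Poisson tail bound, and $D\le e^{\theta L}n^{-1/2}$ by Markov's inequality. With (5), these give

$$\rho^{2m}D\lesssim e^{-L}. \tag{6}$$

Second, Lemma 3 and Markov's inequality give

$$B(a)^{-2}\le e^{L'(Ks(a)+3\theta)}\lesssim e^{L(1-h(a))}. \tag{7}$$

Third, $B$ vanishes at the heavy atoms, and $u\mapsto u^t$ is subadditive. Hence

$$E\Big(W\int B^2dG\Big)^t\le\int_0^1t^{-1}e^{-tL's(x)}E|B(x)|^{2t}\,d\nu(x)=O(e^{-tL'(1-2\theta)}).$$

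Here we used Lemma 3 on $J$, and $|B|\le1$ off $J$. Since $P(W<e^{-\theta L})=O(e^{-cL})$, we obtain

$$\int B^2dG\lesssim e^{-L}. \tag{8}$$

By (6)–(8), $\lambda\lesssim e^{-Lh(a)}$. Apply Lemma 2, noting that $1/n\le e^{-L}$, and take $\theta$ small. □

REMARK. The Bayes risk $E[\hat G_n(a)-G(a)]^2$ is therefore $O(e^{-cL})$ for some $c>0$. In case (F) this is a power of $n$. The minimum distance estimator attains the exponent $h(a)$ for all $\nu$ at once.

REMARK. Equation (2) can sometimes be solved by inspection. In case (P), if $\nu$ is $\kappa$ times the arcsine law, then $h$ is constant and $r=1/(2\kappa)$. In case (F) with $R>1$, let $\nu$ be $\kappa$ times the Green equilibrium distribution of $[0,1]$ in the disc $|z|<\sqrt R$. If $V$ is the constant value of the Green potential of that distribution on $[0,1]$, then $r=1/(2+4\kappa V)$.

For the global result we use the Wasserstein distance $\mathcal W(G,G')=\int_0^1|G(x)-G'(x)|\,dx$.

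**Theorem 2** *Assume (F) or (P), and suppose that $\nu'$ is bounded. Then for every $\varepsilon>0$, a posterior draw $\tilde G_n$ satisfies*

$$P\{\mathcal W(\tilde G_n,G)>e^{-(h_*-\varepsilon)L}\}\to0.$$

PROOF. Repeat the last proof with $J=[0,1]$ and $s=h$. The required choice of $\rho$ is possible because $\nu'$ is bounded.

Let $N=\lceil L^3\rceil$. By a union bound, (7) holds at all the points $k/N$ with probability tending to one. Apply Lemma 2 to the pair $(G,\tilde G_n)$ and to the pair $(x\,dG,\,x\,d\tilde G_n)$. For the second pair, $D$ increases by at most a factor $\rho$. We find that, for all $0\le k\le N$,

$$\Big|\int_{[0,k/N]}d(G-\tilde G_n)\Big|+\Big|\int_{[0,k/N]}x\,d(G-\tilde G_n)\Big|\lesssim e^{-Lh_*}. \tag{9}$$

With probability tending to one, the atoms with $w<e^{-2L}$ have total $G$-mass at most $e^{-L}$. The probability that some cell $((k-1)/N,k/N]$ contains two of the other atoms is $O(L^2/N)$. The same statements hold for $\tilde G_n$, which has the law of $G$.

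Thus, up to mass $e^{-L}$, the two measures equal $w\delta_y$ and $w'\delta_{y'}$ on each cell, where $w$ or $w'$ may be zero. By (9), both $|w-w'|$ and $|wy-w'y'|$ are $\lesssim e^{-Lh_*}$. Hence so is $w|y-y'|$. Each cell therefore contributes $\lesssim e^{-Lh_*}$ to $\mathcal W$. Sum over the cells and take $\theta$ small. □

## 3 Lower Bounds

A two-point argument does not bound the error under a fixed prior. We instead construct a vector field on the weights and locations of the heavy atoms that changes $G(a)$ but hardly changes the law of the sample. We then integrate by parts along it, as in the version of the van Trees inequality due to Gill and Levit (1995).

**Theorem 3** *Assume (F) or (P). For each $a\in(0,1)$ and $\varepsilon>0$,*

$$\sup_{T_n}P\{|T_n-G(a)|<e^{-(h(a)+\varepsilon)L}\}\to0,$$

*where the supremum is over all estimators, randomized or not.*

We first set up the conditioning. Choose $J=[\eta,1-\eta]$, with $a$ in its interior, such that $s=h1_J$ satisfies

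$$\nu(s)\ge(1-\theta)\nu(h),\qquad Ks(a)\ge1-h(a)-\theta.$$

Then $h+Ks\le1$ on $J$.

In case (F), fix $\rho>1-\eta$ with $Re^{-\theta}\le\rho^2<R$ and $|K_\rho s-Ks|\le\theta$ on $J$. In case (P), take $\rho=(\log n)^{1/2}/\log\log n$. Fix $x_0\in(1-\eta,1)$, requiring $x_0>\rho^2/R$ in case (F).

Let $L'=(1+3\theta)L$ and $\tau=L^{-4}$. Use coordinates $(x,u)$ with $u=\log w$. Divide the plane into squares of side $\tau$, with $x=a$ and $u=0$ among the grid lines. *Select* the atoms lying in those squares that are contained in

$$\{(x,u):x\in J,\ -L'h(x)\le u\le0\}.$$

Denote the selected atoms by $(y_i,u_i)$, with $y_1<\dots<y_m$, and put $w_i=e^{u_i}$. Form $B$ from the $y_i$, and let $B_i=B/b(\cdot,y_i)$. The $y_i$ form a Poisson process to which Lemma 3 applies.

Condition on the unselected atoms and on the number of atoms in each square. If the selected atoms lie in different columns, then $\vartheta=(y_i,u_i)_{i\le m}$ ranges over a cube $Q$ of side $\tau$ in $\mathbb R^{2m}$.

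**Lemma 4** *With probability tending to one, the selected atoms lie in different columns and every $\vartheta\in Q$ has the following properties.*

*(i) $m=O(L)$ and $\sqrt n\,e^{-L}\lesssim\rho^{2m}$.*

*(ii) $|y_i-y_j|\ge L^{-3}/2$ for $i\ne j$.*

*(iii) $e^{-L}\lesssim w_iB_i(y_i)^2$ for every $i$.*

*(iv) $y_p<a<y_{p+1}$ for some $p$, and $\prod_{i\ne p,p+1}b(x,y_i)^2\lesssim e^{-L(1-h(a))}$ for all $x\in[y_p,y_{p+1}]$.*

*(v) $W\le L$ and $W\int_{[x_0,1)}\phi\,dG\ge1/L$.*

PROOF. With probability tending to one, $(1+\theta)L\nu(h)\le m\le2L\nu(h)$. So (i) follows from (5).

The expected number of selected pairs within distance $L^{-3}$ of each other is $O(L^{-1})$. This gives (ii), and shows that the columns are different.

By Mecke's formula and Lemma 3, the expected number of $i$ with

$$B_i(y_i)^2<e^{-L'(Ks(y_i)+3\theta)}$$

is $O(Le^{-t\theta L'})$. Since $w_i\ge e^{-L'h(y_i)}$ and $h+Ks\le1$, (iii) holds at the actual configuration. Moving within $Q$ changes each of the $O(L)$ factors of $w_iB_i(y_i)^2$ by a ratio $1+O(1/L)$. So (iii) holds throughout $Q$.

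The measure $L'^{-1}\sum\delta_{y_i}$ converges weakly in probability to $s\,d\nu$, uniformly over $Q$. As $s\nu'>0$ near $a$, the index $p$ exists and $y_{p+1}-y_p\to0$. Now $b^2\le\exp\{-2\min(k_\rho,M)\}$, and the functions $\min(k_\rho,M)$ are equicontinuous on $J^2$. Fix $M$ so large that

$$2\int\min(k_\rho(a,y),M)s(y)\,d\nu(y)\ge Ks(a)-2\theta.$$

The product in (iv) is then at most $\exp\{-L'(Ks(a)-3\theta)\}$, which proves (iv).

Finally, the two variables in (v) are finite and positive almost surely, and their laws do not depend on $n$. The first changes by at most a factor $e^\tau$ on $Q$. The second involves only unselected atoms. □

Next we construct the direction of perturbation. In case (F), let $q$ be the real monic polynomial whose zeros, with multiplicity, are those of $Z$ in $|z|\le\rho$. In case (P), let $q=1$. Then $q\phi$ is analytic on $|z|\le\rho$, and $q$ has no zero in $J$.

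Let $\mathcal H$ be the real Hilbert space of functions $f$ such that $qf=\sum c_jz^j$ with $c_j$ real and

$$\|f\|^2=\sum c_j^2\rho^{2j}<\infty.$$

It contains the polynomials, and $\|f\|\le\sup_{|z|=\rho}|qf|$. Its reproducing kernel is $1/\{q(x)q(y)(1-xy/\rho^2)\}$.

**Lemma 5** *Suppose that $Q$ has the properties in Lemma 4, and put $\Lambda=e^{Lh(a)}$. For each $\vartheta\in Q$ there is a functional*

$$\ell(f)=\sum_{i=1}^m\{\beta_if(y_i)+\gamma_if'(y_i)\}$$

*on $\mathcal H$ such that*

$$\sum_{i\le p}\beta_i=1=-\sum_{i>p}\beta_i,\qquad\|\ell\|\lesssim n^{-1/2}\Lambda,\qquad|\beta_i|+|\gamma_i|\lesssim w_i\Lambda. \tag{10}$$

*The coefficients are smooth on $Q$ and do not depend on the $u_i$. In each $y_j$ separately, they are rational functions of degree $O(m)$.*

The proof is in the Appendix.

PROOF OF THEOREM 3. We may condition on any randomization used by $T_n$. Fix a cube $Q$ as in Lemma 4, and define the vector field

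$$\xi=\sum_{i=1}^m\Big(\frac{\beta_i}{w_i}\frac{\partial}{\partial u_i}+\frac{\gamma_i}{w_i}\frac{\partial}{\partial y_i}\Big).$$

Then $\xi\sum w_if(y_i)=\ell(f)$. No $y_i$ crosses $a$ within $Q$, so (10) gives

$$\xi W=0,\qquad \xi G(a)=1/W.$$

The Fisher information of one observation in the direction $\xi$ is

$$I=\frac1W\sum_{j\ge0}\frac{\psi(j)\,\ell(\phi z^j)^2}{W\int\phi x^jdG}.$$

By (v), the denominator of the $j$th term is at least $x_0^j/L$, and $W\ge\psi(0)/L$. Therefore

$$I\le\psi(0)^{-1}L^2\,\|\ell\|^2\,Z(\rho^2/x_0)\sup_{|z|=\rho}|q\phi|^2.$$

In case (F), the last two factors are finite constants because $\rho^2/x_0<R$. In case (P), their product is at most $\exp(\alpha\rho^2/x_0+2\alpha\rho)=e^{o(L)}$. Thus

$$\sqrt{nI}\lesssim\Lambda. \tag{11}$$

By (10), the components of $\xi$ are $\lesssim\Lambda$. So are the derivatives $\partial(\beta_i/w_i)/\partial u_i=-\beta_i/w_i$. As a function of $y_i$, the component $\gamma_i/w_i$ has $O(m)$ intervals of monotonicity. Its total variation along any segment in $Q$ parallel to the $y_i$-axis is therefore $\lesssim\Lambda$. Writing $\operatorname{av}$ for the average over $Q$, we conclude that

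$$\operatorname{av}|\operatorname{div}\xi|\lesssim\Lambda. \tag{12}$$

Let $p_\vartheta(\mathbf x)$ be the probability of the sample $\mathbf x$. For $\delta>0$, let $F_{\mathbf x}(\vartheta)$ be $G(a)-T_n(\mathbf x)$ truncated to $[-\delta,\delta]$. Almost everywhere on $Q$,

$$\xi F_{\mathbf x}=W^{-1}1\{|G(a)-T_n(\mathbf x)|<\delta\}.$$

Apply the divergence theorem to $p_\vartheta(\mathbf x)F_{\mathbf x}\,\xi$ and sum over $\mathbf x$. We have $|F_{\mathbf x}|\le\delta$ and $\sum_{\mathbf x}|\xi p_\vartheta(\mathbf x)|\le\sqrt{nI}$. The cube has $4m$ faces, each of area $\tau^{-1}$ times its volume. So (11) and (12) give

$$\operatorname{av}\big[W^{-1}P_\vartheta\{|T_n-G(a)|<\delta\}\big]\le\delta\Big\{\sup_Q\sqrt{nI}+\operatorname{av}|\operatorname{div}\xi|+\frac{4m}\tau\sup_Q\|\xi\|_\infty\Big\}\lesssim\delta\Lambda.$$

The conditional density of $\vartheta$ on $Q$ is proportional to $\prod\nu'(y_i)\exp(-e^{u_i})$. Each factor varies by a ratio $1+o(1)$, uniformly in $i$. So this density is at most $e^{o(L)}$ times the uniform one.

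Since $W\le L$, the conditional probability that $|T_n-G(a)|<\delta$ is $\lesssim\delta\Lambda$. Take $\delta=e^{-(h(a)+\varepsilon)L}$ and $\theta$ small, and use Lemma 4. □

The global bound needs no assumption that $\nu'$ is bounded.

**Theorem 4** *Assume (F) or (P), and let $h_*=\inf h$. For every $\varepsilon>0$ and every sequence of estimators $G_n$,*

$$P\{\mathcal W(G_n,G)<e^{-(h_*+\varepsilon)L}\}\to0.$$

PROOF. Choose an interval $I_0\subset(0,1)$ on which $h<h_*+\varepsilon/4$. By Theorem 3 and dominated convergence, the expected Lebesgue measure of

$$\{a\in I_0:|G_n(a)-G(a)|<e^{-(h_*+\varepsilon/2)L}\}$$

tends to zero. With probability tending to one, the error is therefore at least $e^{-(h_*+\varepsilon/2)L}$ on half of $I_0$. □

REMARK. The exact exponents above concern the error in probability. For the mean squared error of $\hat G_n(a)$, we have shown only that it lies between $e^{-(2h(a)+o(1))L}$ and $O(e^{-cL})$. Rare configurations of atoms may affect its exponent.

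## 4 Rolph's prior

Given $\mu_1,\dots,\mu_{k-1}$, the moment $\mu_k$ ranges over an interval. Its relative position $p_k$ in that interval is the $k$th canonical moment; see Dette and Studden (1997). Under the uniform version of Rolph's prior, $p_1,p_2,\dots$ are independent and uniform on $(0,1)$. In this section, $t=\log\{x/(1-x)\}$.

**Proposition 1** *Rolph's uniform prior is the Dirichlet process with base measure*

$$d\nu(x)=\frac{dx}{x(1-x)(\pi^2+t^2)}. \tag{13}$$

This is a boundary case of Theorem 4.4 of Nakano, Trinh and Trinh (2026), lying just outside their parameter range, and the proof uses their high temperature limit. The connection between (13) and a uniformly distributed mean goes back to Diaconis and Kemperman (1996).

PROOF. We use Lemma 4.7 of Gamboa and Rouault (2010), which rests on Killip and Nenciu (2004), with $\beta=2/N$. Let $x_1,\dots,x_N$ have joint density proportional to

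$$\prod_{i<j}|x_i-x_j|^{2/N}\prod_i\{x_i(1-x_i)\}^{1/(2N)-1}.$$

Let the weights $w_i$ be Dirichlet$(1/N,\dots,1/N)$, independently of the $x_i$. That lemma states that the canonical moments $p_k$, $k<2N$, of $G^N=\sum w_i\delta_{x_i}$ are independent, with laws Beta$(1-\frac k{2N},1-\frac k{2N})$. Hence the law of $G^N$ converges to Rolph's prior.

Given the $x_i$, the measure $G^N$ is a Dirichlet process with base measure $\nu_N=N^{-1}\sum\delta_{x_i}$. The $x_i$ are the eigenvalues of a tridiagonal matrix with bounded entries, each depending on at most three consecutive $p_k$. Each moment of $\nu_N$ therefore has variance $O(1/N)$. Along a subsequence, $\nu_N$ converges in probability to a nonrandom probability measure $\nu$. The Dirichlet process depends continuously on its base measure (Sethuraman and Tiwari, 1982), so Rolph's prior is the Dirichlet process with base measure $\nu$.

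For a base measure of mass one, Cifarelli and Regazzini (1990) showed that

$$E(z-\mu_1)^{-1}=\exp\Big\{-\int\log(z-y)\,d\nu(y)\Big\},\qquad z>1.$$

Since $\mu_1$ is uniform, the left side is $\log\{z/(z-1)\}$. Continue to $z=x+i0$, where this equals $t-i\pi$. Comparing arguments gives $\pi\nu((x,1])=\operatorname{arccot}(t/\pi)$, which is (13). □

With $\mathrm{Li}_2$ denoting the dilogarithm, define

$$\Gamma(x)=\frac{-\frac{\pi^2}2\log\{x(1-x)\}-t\,\{\mathrm{Li}_2(x)-\mathrm{Li}_2(1-x)\}}{\pi^2+t^2}.$$

This function is positive, because $-\log\{x(1-x)\}>|t|$ and $|\mathrm{Li}_2(x)-\mathrm{Li}_2(1-x)|\le\pi^2/6$. Also $\Gamma(1/2)=\log2$.

**Theorem 5** *Let $G$ have Rolph's uniform prior, let $\hat G_n$ be the posterior mean, and let $0<a<1$.*

*(a) In case (P), in probability,*

$$|\hat G_n(a)-G(a)|=\exp\Big\{-(\Gamma(a)+o(1))\frac{\log n}{\log\log n}\Big\}.$$

*(b) In case (F) with $R=1$, in probability, $|\hat G_n(a)-G(a)|=n^{-r(a)+o(1)}$, where $r(a)=h(a)/2\ge3\pi^{-2}(\log2)\Gamma(a)$. In particular, $r(1/2)>0.146$.*

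*(c) In both cases (F) and (P), $h_*=0$. Hence no estimator converges at a polynomial rate in Wasserstein distance.*

PROOF. (a) On the upper half-plane, put

$$F(z)=\log z+\frac{2\,\mathrm{Li}_2(1/z)}{\log\{z/(z-1)\}}.$$

Its imaginary part is $0$ on $(1,\infty)$ and $\pi$ on $(-\infty,0)$. At infinity, $F(z)=\log z+2+o(1)$. At $z=x+i0$ with $0<x<1$,

$$\mathrm{Li}_2(1/z)=A+i\pi\log x,\qquad A=\pi^2/3-\tfrac12\log^2x-\mathrm{Li}_2(x),\qquad A'=-t/x.$$

Writing $S=A+t\log x$, we get

$$\operatorname{Re}F=-\log x+\frac{2tS}{\pi^2+t^2}=\Gamma(x),\qquad\operatorname{Im}F=\frac{2\pi S}{\pi^2+t^2}.$$

The identification with $\Gamma$ uses $\mathrm{Li}_2(x)+\mathrm{Li}_2(1-x)=\pi^2/6-\log x\log(1-x)$.

Since $S'=t'\log x$ and $\nu'=t'/(\pi^2+t^2)$, we find $(\operatorname{Im}F)'=-2\pi\Gamma\nu'$. Moreover, $\operatorname{Im}F$ tends to $\pi$ as $x\downarrow0$ and to $0$ as $x\uparrow1$. Thus $2\nu(\Gamma)=1$, and the function

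$$F(z)-2\int\log(z-y)\Gamma(y)\,d\nu(y)$$

has real boundary values away from $0$ and $1$. Its imaginary part grows at most logarithmically at those two points, and the function tends to $2$ at infinity. By the Phragmén–Lindelöf principle it equals $2$.

Taking real parts gives $\Gamma+K\Gamma=2$. Hence $h=\Gamma/2$ and $\nu(h)=1/4$. Now apply Theorems 1 and 3.

(b) When $R=1$, the identity just proved gives $\Gamma+K\Gamma=g$, where

$$g(z)=2+2\int\log|1-zy|\,\Gamma(y)\,d\nu(y).$$

This function is harmonic in the unit disc and is at most $c_1=g(-1)=\operatorname{Re}F(-1)=\pi^2/(6\log2)$.

Put $d=c_1h-\Gamma$. Then $d+Kd=c_1-g$, which is nonnegative and harmonic. So $Kd^+\le Kd^-+c_1-g$ wherever $d>0$. The measure $d^+\nu$ has finite energy. By the domination principle for Green potentials (Saff and Totik, 1997), the inequality holds everywhere. This says that $d\ge0$, that is, $h\ge\Gamma/c_1$. Apply Theorems 1 and 3.

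(c) Letting $x\downarrow0$ in $Kh(x)\le1$, Fatou's lemma gives $\int\log(1/y)h(y)\,d\nu(y)\le1/2$. But $\int\log(1/y)\,d\nu(y)=\infty$ by (13). So $h_*=0$, and Theorem 4 applies. □

## 5 Appendix

PROOF OF LEMMA 1. Extend the kernel of $K$ to complex $z$ as $2k_{\sqrt R}(z,y)$. Up to an additive constant, this is twice the Green function of the disc $|z|<\sqrt R$. When $R=\infty$ it is twice the logarithmic kernel.

*Existence.* The map $f\mapsto(1-Kf)^+$ sends $\{0\le f\le1\}\subset L^1(\nu)$ continuously into itself. Its image is equicontinuous on compact subsets of $(0,1)$, and hence relatively compact. By Schauder's theorem there is a continuous fixed point $h$.

We have $Kh\le1$ where $h>0$. By lower semicontinuity, the same holds on the support of $h\,d\nu$. The maximum principle for potentials (Saff and Totik, 1997) then gives $Kh\le1$ in the whole disc, or in the whole plane if $R=\infty$. Thus $h=1-Kh$.

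*Uniqueness.* The kernel

$$k_{\sqrt R}(x,y)=k_1(x,y)+\sum_{j\ge1}(1-R^{-j})\frac{(xy)^j}{j}$$

is positive definite, because $k_1$ is the Green function of the unit disc. Nonnegative solutions of (2) have finite energy. The difference $d$ of two of them satisfies $\nu(d^2)+\nu(d\,Kd)=0$, so $d=0$.

*Positivity.* The function $H=1-Kh$ is nonnegative and harmonic in the upper half-disc. It is not identically zero, since $H\ge1$ on the circular boundary, and $H\to\infty$ when $R=\infty$. Hopf's lemma gives $H(a+iy)\ge cy$ for small $y>0$. If $h(a)=0$, however, the continuity of $h$ gives

$$H(a+iy)\le\int\log\Big(1+\frac{y^2}{(a-x)^2}\Big)h(x)\,d\nu(x)=o(y),$$

a contradiction.

If $\nu'$ is bounded, $Kh$ is continuous on $[0,1]$. The same argument then applies at $a=0$, and at $a=1$ if $R>1$. If $R=1$, then $h(1)=1$. □

PROOF OF LEMMA 2. We pass through the Cauchy transform, in the manner of Bai (1993). Let $\Delta=G-G'$. For $f$ analytic on $|x|\le\rho$, Cauchy's estimates give

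$$\Big|\int f\,d\Delta\Big|\le D\sup_{|x|=\rho}|f|.$$

In particular, $\int B^2d(G+G')\le2\lambda B(a)^2$.

For $z=a+iy$ with $y>0$, write

$$S(z):=\int\frac{d\Delta(x)}{z-x}=\frac1{B(z)^2}\int\frac{B(x)^2}{z-x}\,d\Delta(x)+\frac1{B(z)^2}\int\frac{B(z)^2-B(x)^2}{z-x}\,d\Delta(x).$$

Each factor of $B$ satisfies $|b(z,y_i)|\ge|b(a,y_i)|$ and $|b(a,y_i)|\le1$. The first term is therefore at most $2\lambda/y$ in modulus.

For $|x|\le\rho$,

$$\Big|\frac{b(z,y_i)-b(x,y_i)}{z-x}\Big|=\frac{1-y_i^2/\rho^2}{|1-zy_i/\rho^2|\,|1-xy_i/\rho^2|}\le C.$$

Telescoping over the $2m$ factors of $B^2$ bounds the second term by $CD\sum_{l=1}^{2m}\rho^{2m-l}/B(a)^2\le C\lambda$. Hence

$$|S(a+iy)|\le\lambda(2/y+C).$$

For $y\ge\rho$, expanding $S$ in powers of $1/z$ gives $|\operatorname{Re}S(a+iy)|\le2\rho D/y^2$. Also $D\le\lambda$. So for $0<y_0\le1$,

$$\Big|\int\arctan\frac{a-x}{y_0}\,d\Delta(x)\Big|=\Big|\int_{y_0}^\infty\operatorname{Re}S(a+iy)\,dy\Big|\le C\lambda\{\rho+\log(1/y_0)\}.$$

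The function $\frac12+\frac1\pi\arctan\{(a-x)/y_0\}$ differs from $1_{[0,a]}(x)$ by at most $\min(1,y_0/|x-a|)$.

On $[0,1]$ we have $|B'|\le Cm$, where we may take $C\ge1$. Put $d=|B(a)|/\{2C(m+1)\}$. Then $|B(x)|\ge|B(a)|/2$ for $|x-a|\le d$, so that interval has $(G+G')$-mass at most $8\lambda$. Take $y_0=d/n$, and use $|\Delta([0,1])|\le D$ to handle the constant $\frac12$. The lemma follows. □

PROOF OF LEMMA 5. Among functionals of the stated form with $\sum_{i\le p}\beta_i=1=-\sum_{i>p}\beta_i$, let $\ell$ have the least norm. Let $f\in\mathcal H$ represent it.

By minimality, $f$ is annihilated by every functional of this form whose two sums are zero. So $f'(y_i)=0$ for all $i$. Also $f$ takes one value $c_-$ at $y_1,\dots,y_p$ and one value $c_+$ at $y_{p+1},\dots,y_m$. Consequently

$$\|\ell\|^2=\ell(f)=c_--c_+\le\sup_{[y_p,y_{p+1}]}|f'|. \tag{14}$$

By Rolle's theorem, $f'$ also vanishes at a point $z_i\in(y_i,y_{i+1})$ for each $i\ne p$ with $1\le i<m$. Put $\tilde B=\prod_{i\ne p}b(\cdot,z_i)$.

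The function $q^2f'=q(qf)'-q'(qf)$ is analytic in $|z|<\rho$. On the circle $|z|=\rho(1-1/L)$ it is $\lesssim\|f\|$, by the Cauchy–Schwarz inequality. On that circle each of the $2m-2=O(L)$ factors of $B\tilde B$ has modulus at least $\rho(1-C/L)$. The maximum principle, applied to $q^2f'/(B\tilde B)$, gives

$$|f'(x)|\lesssim\|f\|\,\rho^{-2m}\,|B(x)\tilde B(x)|,\qquad x\in J.$$

Now $b(x,y)$ is monotone in $y$, and $|b|\le1$ on $J^2$. For $x\in[y_p,y_{p+1}]$, moving each $z_i$ to its neighbour farther from $x$ shows that

$$|B(x)\tilde B(x)|\le\prod_{i\ne p,p+1}b(x,y_i)^2.$$

Since $\|f\|=\|\ell\|$, (14) and Lemma 4(iv) yield

$$\|\ell\|\lesssim\rho^{-2m}e^{-L}\Lambda. \tag{15}$$

By Lemma 4(i), this is $\lesssim n^{-1/2}\Lambda$.

The functions $(z-y_i)B_i^2$ and $B_i^2$ have norms $\lesssim\rho^{2m}$, and

$$\ell\big((z-y_i)B_i^2\big)=\gamma_iB_i(y_i)^2,\qquad\ell(B_i^2)=B_i(y_i)^2\Big\{\beta_i+2\gamma_i\frac{B_i'(y_i)}{B_i(y_i)}\Big\}.$$

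By Lemma 4(ii), $|B_i'(y_i)/B_i(y_i)|=O(L^4)$. Combining this with (15) and Lemma 4(iii) gives $|\beta_i|+|\gamma_i|\lesssim w_i\Lambda$.

Finally, the coefficients solve the Lagrange equations of the minimization. These form a nonsingular linear system of order $2m+2$. Its entries are constants, or values of the reproducing kernel and its derivatives at pairs $(y_i,y_j)$. The entries involving a given $y_j$ lie in two rows and two columns. Each is a rational function of $y_j$ of bounded degree, so together they have a common denominator of degree $O(m)$. Cramer's rule gives the last assertions of the lemma. □
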